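# Learning Without Guessing: Almost Dominant Rules Beyond the Linear Class

Claude

*Autonomous unpublished manuscript*

**Abstract**

A decision maker has a default mixed action and a data set of past payoffs. A rule is non-guessing if its expected payoff is never below that of the default. For two actions, Schlag (2025) identified the best linear non-guessing rule and asked whether it is admissible. It is admissible if and only if some action has default probability at most $1/\binom{m_a+m_b}{m_a}$, where $m_a,m_b$ are the sample sizes. We construct a rule that is at least as good as his in every environment. It also secures a fixed share of the gain of every non-guessing rule, linear or not, in all environments and at all sample sizes. This share tends to one as the samples grow if variances stay bounded away from zero. A fixed share is attainable with any number of actions when sample sizes are comparable. An exactly dominant rule exists only when there are two actions and each is observed once.

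Keywords: non-guessing, admissibility, treatment choice, unbiased tests

## 1 Introduction

Acting on data can leave a decision maker worse off than ignoring it. Schlag (2025) proposes to exclude this. The decision maker starts with a mixed action, the pseudo prior. A rule is non-guessing if, for all payoff distributions on $[0,1]$, its expected payoff is at least that of the pseudo prior. We call the difference the gain of the rule.

Schlag's main theorem says that, with two actions, one rule $f^*$ has the largest gain in every environment among the non-guessing rules that are linear in each payoff. This rule turns payoffs into zeros and ones by coin flips and then applies a cutoff. The theorem does not cover nonlinear rules or more than two actions, and Schlag leaves open whether $f^*$ is admissible. We address all three points.

We first answer the open question. Let there be $m$ observations, of which $m_a$ belong to action $a$. Then $f^*$ is admissible exactly when the pseudo prior gives some action probability at most $1/\binom{m}{m_a}$. Under the uniform pseudo prior, $f^*$ is therefore dominated as soon as there are three observations.

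Here is the smallest example. One action yielded $x$ and the other yielded $y_1$ and $y_2$. Under the uniform pseudo prior, $f^*$ chooses the first action with probability $\frac12+\frac12\left(x-\frac{y_1+y_2}{2}\right)$. Adding $\frac14(x-y_1)y_2(1-y_2)$ still gives a probability. It raises the expected payoff by $\frac14E[y_2(1-y_2)]$ times the squared difference of the means.

The loss from linearity can be large. If the smaller sample has size $k$, then $f^*$ may obtain only a share of order $k^{-1/2}$ of the attainable gain. Our main result removes this loss without sacrificing any environment. We give a formula for a rule that is everywhere at least as good as every linear non-guessing rule. Against an arbitrary non-guessing rule, even one designed for the true environment, it obtains a share of the gain that is bounded below by a constant depending only on the pseudo prior. If the variances stay away from zero, the share tends to one as $k$ grows, however close the two means are.

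We then allow any number of actions, with sample sizes within a bounded ratio of each other. We determine the largest attainable gain up to constant factors and give one rule that reaches this order in all environments.

Finally we show why these guarantees must be stated as shares. No rule is dominant among all non-guessing rules, except when two actions are observed once each. With three or more actions no rule is dominant even among the linear ones.

### 1.1 Related Literature

The closest work is Schlag (2025), whose model we use. His rule combines the test of Tocher (1950) with the randomization trick of Schlag (2003). Drawing on Schlag (1998, 1999), he notes that a dominant rule exists for sample sizes $(1,1)$, and that none exists for $(1,2)$ when the pseudo prior equals the sample frequencies. Theorem 9 settles all other cases.

Hirano & Porter (2009) study asymptotically optimal treatment rules. For a single mean, procedures that are valid in finite samples and asymptotically efficient are given by Romano & Wolf (2000), Ming et al. (2026), Martinez-Taboada & Ramdas (2026) and Zhu & Duchi (2026). Validity there is an upper bound on an error probability. Non-guessing also forces an equality whenever the means coincide. In addition, we require exact dominance over $f^*$ and a multiplicative guarantee that covers degenerate environments.

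Several of our tools come from elsewhere. Treating the power of an unbiased test as a polynomial, and dividing by the equation of the null, is the approach of McCormack (2025). Sums of leave-one-out terms appear as unbiased estimators of zero in Hoeffding (1977) and as certificates of validity in Zhu & Duchi (2026). We expand such sums as in Stein (1986), and solve the resulting equation by Gaussian interpolation as in Barbour (1990). The step particular to this paper is to correct $f^*$ by a sum of this kind with nonnegative multipliers, while keeping the result in $[0,1]$ on every data set.

Sections 2 and 3 contain the model and two basic facts. Section 4 settles admissibility. Section 5 presents the main theorem and Section 6 treats more actions. Section 7 shows that exact dominance is impossible. Section 8 translates the results into the language of testing, and Section 9 concludes. The longer proofs are in the appendix.

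## 2 The Model

There is a set $A$ of $n\ge2$ actions and a pseudo prior $q\in\Delta A$ with $\underline q=\min_a q_a>0$. An environment $G=(G_a)_{a\in A}$ assigns to each action a finitely supported distribution on $[0,1]$, with mean $\mu_a$ and variance $\sigma_a^2$. The data set $X$ contains $m_a\ge1$ draws from each $G_a$, all independent. Let $m=\sum_am_a$ and $k=\min_am_a$.

A rule $f$ maps data sets to $\Delta A$. It is *linear* if it is affine in each payoff separately. Its *gain* is
$$\Gamma_f(G)=(E_Gf-q)\cdot\mu .$$

**Definition 1** *A rule $f$ is* non-guessing *if $\Gamma_f(G)\ge0$ for all $G$. Let $\Gamma^*(G)$ be the supremum of $\Gamma_f(G)$ over all non-guessing rules. For $\rho\in(0,1]$, a rule is* $\rho$-dominant *if $\Gamma_f(G)\ge\rho\,\Gamma^*(G)$ for all $G$, and* dominant *if this holds for $\rho=1$. It is* admissible *if no rule has a weakly larger gain in all environments and a strictly larger gain in some.*

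Averaging a rule over the orderings of each sample preserves $E_Gf$ and linearity. So we may take rules to be symmetric when convenient.

For $n=2$ we write $A=\{a,b\}$, denote the payoffs of $a$ by $x_i$ and those of $b$ by $y_j$, and identify a rule with its probability of choosing $a$. We put
$$\delta=\mu_a-\mu_b,\qquad \sigma^2=\frac{\sigma_a^2}{m_a}+\frac{\sigma_b^2}{m_b}.$$
Then $\Gamma_f(G)=\delta\,(E_Gf-q_a)$.

## 3 First Insights

Fix a finite set of payoffs $\Omega\supseteq\{0,1\}$. For environments on $\Omega$, the expectation $E_Gf$ is a polynomial in the weights $G_a(x)$. It is therefore also defined for *signed environments*, in which the weights of each action sum to one but may be negative. Proposition 5 of Schlag (2025) extends to these.

**Proposition 2** *If $f$ is non-guessing, then $E_Gf=q$ for every signed environment in which all means are equal.*

**Proof.** Suppose first that all weights are positive. Move mass $t$ from payoff 0 to payoff 1 in $G_a$. The gain becomes $t(Ef_a-q_a)$, which is nonnegative for small $t$ of either sign. Letting $t\to0$ gives $E_Gf_a=q_a$. Such environments form a nonempty open subset of the affine space of signed environments with equal means. So the polynomial $E_Gf-q$ vanishes on that whole space. ■

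The second fact is our method for improving rules. Let $n=2$ and let $X^{ij}$ be the data set without $x_i$ and $y_j$. For a function $h$ of such reduced data sets, define
$$\mathcal Mh(X)=\frac1{m_am_b}\sum_{i,j}(x_i-y_j)\,h(X^{ij}).$$

**Proposition 3** *If $f$ and $f+\mathcal Mh$ take values in $[0,1]$, then*
$$\Gamma_{f+\mathcal Mh}(G)=\Gamma_f(G)+\delta^2E_Gh(X^{11}).$$

**Proof.** The difference $x_i-y_j$ has mean $\delta$ and is independent of $X^{ij}$. ■

So any $h\ge0$ gives a weak improvement in all environments at once. The difficulty is to stay within $[0,1]$.

## 4 The Best Linear Rule

A linear rule can be executed by replacing each payoff $x$ independently with a success (payoff 1) with probability $x$, and with a failure (payoff 0) otherwise. This is the randomization trick. It shows that a linear rule is determined by its values on binary data and that its gain depends only on the means.

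Let $n=2$. After the trick, let $r_a$ be the number of successes of $a$ and $r$ the total number of successes. Let $R_r$ be hypergeometric:
$$P(R_r=i)=\frac1K\binom ri\binom{m-r}{m_a-i},\qquad K=\binom m{m_a}. \tag{1}$$
Define the integer cutoff $s_r$ by $P(R_r>s_r)<q_a\le P(R_r\ge s_r)$. The rule $f^*$ chooses $a$ if $r_a>s_r$ and $b$ if $r_a<s_r$. At the cutoff it chooses $a$ with probability $(q_a-P(R_r>s_r))/P(R_r=s_r)$.

**Theorem 4 (Schlag, 2025, Theorem 13)** *The rule $f^*$ is non-guessing, and $\Gamma_{f^*}(G)\ge\Gamma_f(G)$ for all $G$ and all linear non-guessing rules $f$.*

We now determine when a nonlinear rule dominates it.

**Theorem 5** *The rule $f^*$ is admissible if and only if $\underline q\binom m{m_a}\le1$.*

Below the threshold, a single failure of the less favored action together with a single success of the other is enough to exclude the former. Above the threshold no such pair of observations is decisive, which leaves room for a correction.

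**Proof.** Suppose $\underline qK>1$. Put
$$\eta=\min\Big\{1,\frac{\underline qK-1}{m_am_b}\Big\},\qquad \Pi=\prod_{i>1}x_i(1-x_i)\prod_{j>1}y_j(1-y_j),$$
and let $f=f^*+\eta(x_1-y_1)\Pi$. As $f$ is affine in $x_1$ and in $y_1$, it takes values in $[0,1]$ provided that $f^*\ge\eta\Pi$ at $(x_1,y_1)=(0,1)$ and $1-f^*\ge\eta\Pi$ at $(x_1,y_1)=(1,0)$.

Consider $(0,1)$. With probability at least $\Pi$, all other payoffs of $a$ become successes and all other payoffs of $b$ become failures. Then $r=m_a$ and $r_a=m_a-1$. By (1), the values $m_a$ and $m_a-1$ of $R_r$ have probabilities $1/K$ and $m_am_b/K$. So $a$ is chosen with probability at least $\eta$. The case $(1,0)$ is symmetric. Thus $f$ is a rule, and $\Gamma_f=\Gamma_{f^*}+\eta\delta^2E_G\Pi$. Hence $f^*$ is inadmissible.

Now suppose $\underline qK\le1$, say $q_aK\le1$. All positive probabilities in (1) are at least $1/K$, so $s_r=\min\{r,m_a\}$. Consequently
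$$f^*(X)=0\quad\text{whenever some }x_i=0\text{ and some }y_j=1. \tag{2}$$
Let $\Gamma_f\ge\Gamma_{f^*}$ everywhere, and fix $\Omega$. Treat the weights as free variables and define
$$P=\sum_X(f-f^*)(X)\prod_iG_a(x_i)\prod_jG_b(y_j),\qquad \ell=\sum_{x,y}(x-y)G_a(x)G_b(y).$$
On signed environments $\ell$ equals the affine function $\delta$, and $P$ vanishes on its zero set by Proposition 2. So $\ell$ divides $P$ on that affine space. By homogeneity, $\ell$ divides the product of $P$ with a power of the two total masses. Since $\ell$ is a bilinear form of rank two, it is irreducible. Hence $P=\ell Q$ for a polynomial $Q$. For positive weights $\ell P\ge0$, and therefore $Q\ge0$.

Assume $Q\neq0$. Multiply $G_a(0)$ and $G_b(1)$ by $t$. The leading coefficient $Q_0$ of $Q$ in $t$ is a nonzero polynomial that is nonnegative for positive weights. The leading coefficient of $P$ is then $-G_a(0)G_b(1)Q_0$, which is negative for some positive weights. But it is a sum of monomials of $P$ that all contain $G_a(0)G_b(1)$, and by (2) these have nonnegative coefficients. This is a contradiction. So $P=0$ for every $\Omega$, and $\Gamma_f=\Gamma_{f^*}$. ■

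## 5 Data Sets with Two Actions

### 5.1 An Almost Dominant Rule

The correction in Theorem 5 is small. We now construct one that recovers the attainable gain.

If $k\le2$, let $\hat f=f^*$. For $k\ge3$ we use three statistics:
$$T=\bar x-\bar y,\qquad V=\frac{\sum_i(x_i-\bar x)^2}{m_a(m_a-1)}+\frac{\sum_j(y_j-\bar y)^2}{m_b(m_b-1)},\qquad W=\frac{\sum_ix_i(1-x_i)}{m_a^2}+\frac{\sum_jy_j(1-y_j)}{m_b^2}.$$
Here $V$ estimates the variance of $T$, and $W$ is the variance that the randomization trick adds to $T$. Put $w=\sqrt W$.

Let $\Phi$ and $\varphi$ be the standard normal distribution function and density, and let $z=\Phi^{-1}(q_a)$. For $t>0$ define
$$u_t=\frac{T+z\sqrt{V+t^2}}{t},\qquad g_t=\Phi(u_t),\qquad H_t=\int_t^\infty\frac{\varphi(u_s)}{V+s^2}\,ds .$$
Given a constant $L$, let
$$S=\sqrt{V+L^2/k^2},\qquad \varepsilon=(kS)^{-1/20},\qquad \tau=\varepsilon S,\qquad D=H_\tau-H_{\max\{w,\tau\}} .$$
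Fix a convex $C^2$ function $\psi$ with $\psi=0$ on $(-\infty,1]$ and $\psi'=1$ on $[2,\infty)$. Define
$$h(T,V,W)=(1-\varepsilon)\,\varepsilon^4H_\tau\;\psi\!\left(\frac{D}{\varepsilon^4H_\tau}\right),\qquad \hat f=f^*+\mathcal Mh. \tag{3}$$
In $h(X^{ij})$ the three statistics are computed from the reduced samples, with sizes $m_a-1$ and $m_b-1$, while $k$ keeps its value.

**Theorem 6** *Let $n=2$. There are positive constants $L,c,C$, depending only on $q$, such that for all sample sizes $\hat f$ is a non-guessing rule with the following properties in every environment $G$.*

*(i) $\Gamma_{\hat f}(G)\ge\Gamma_f(G)$ for every linear non-guessing rule $f$.*

*(ii) The gain satisfies*
$$c\,\frac{\delta^2}{|\delta|+\sigma+1/k}\ \le\ \Gamma_{\hat f}(G)\ \le\ \Gamma^*(G)\ \le\ C\,\frac{\delta^2}{|\delta|+\sigma+1/k}.$$
*In particular, $\hat f$ is $(c/C)$-dominant.*

*(iii) If $\sigma>0$, then $\Gamma_{\hat f}(G)\ge\big(1-C(k\sigma)^{-1/80}\big)\,\Gamma^*(G)$.*

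Part (i) retains the whole guarantee of Theorem 4. Parts (ii) and (iii) extend the comparison to all non-guessing rules. Since $k\sigma\ge\sqrt k\min\{\sigma_a,\sigma_b\}$, the share in (iii) tends to one when the variances are bounded away from zero. This requires no gap between the means and no balance between the samples.

The proof is in the appendix. The idea is as follows. The function $g_t$ describes a normal test with level $q_a$ that is applied after adding noise with standard deviation $t$ to $T$. The rule $f^*$ is close to $g_w$. We would prefer $g_\tau$, which uses almost no noise. A Taylor expansion shows that $\mathcal M$ is close to the operator
$$\mathcal Ah=Th-V\partial_Th,$$
and a calculation gives $\mathcal AD=g_\tau-g_w$ when $w>\tau$. So $D$ removes the excess noise. As $D\ge0$, Proposition 3 shows that doing so is harmless in every environment. The function $\psi$ switches the correction off where $f^*$ is too close to 0 or 1. The factor $1-\varepsilon$ leaves room for the approximation errors.

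### 5.2 The Cost of Linearity

No linear rule has a guarantee like (ii).

**Corollary 7** *For $k\ge4$ there is an environment in which $\Gamma_{\hat f}\ge c'\sqrt k\,\Gamma_{f^*}$ and $\Gamma_{\hat f}>0$, where $c'>0$ depends only on $q$.*

**Proof.** Let the payoffs be $\frac12+\frac1k$ and $\frac12$ with certainty. By (ii), $\Gamma_{\hat f}\ge c/(2k)$. The gain of $f^*$ is the same as in the binary environment with these means, where $\sigma^2\ge3/(16k)$. By (ii) it is $O(k^{-3/2})$. ■

## 6 Data Sets with More Actions

With more actions, a rule can use a sure gain from one comparison to pay for a risk in another. It is therefore not evident that pairwise comparisons describe what is attainable. They do when the sample sizes are comparable. Put
$$e_a=\frac{\sigma_a}{\sqrt k}+\frac1k,\qquad B(G)=\max_{a\ne b}\frac{(\mu_a-\mu_b)^2}{|\mu_a-\mu_b|+e_a+e_b}.$$

**Theorem 8** *Let $n\ge2$ and $R\ge1$. There are constants $c,C>0$, depending only on $q$ and $R$, such that whenever $\max_am_a\le Rk$, some non-guessing rule $\tilde f$ satisfies*
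$$c\,B(G)\le\Gamma_{\tilde f}(G)\le\Gamma^*(G)\le C\,B(G)\qquad\text{and}\qquad E_G\tilde f\cdot\mu\ge\max_a\mu_a-\frac C{\sqrt k}$$
*for all $G$. In particular, $\tilde f$ is $(c/C)$-dominant.*

The rule compares each pair of actions by means of $\hat f$ and then refines the outcome with the remaining data. The main work lies in the upper bound on $\Gamma^*$.

## 7 Limits to Dominance

The shares in Theorems 6 and 8 cannot be replaced by one.

**Theorem 9** *A dominant rule exists if and only if $n=2$ and $m_a=m_b=1$. If $n\ge3$, then no linear non-guessing rule has the largest gain among such rules in all environments.*

Nor can the share be made to approach one uniformly over all environments. So in Theorem 6(iii), large $k$ cannot take the place of large $k\sigma$.

**Proposition 10** *If $n=2$, $q_a=\frac12$ and $m_a=m_b\ge2$, then no rule is $0.997$-dominant.*

Both proofs are in the appendix. They use non-guessing rules that are discontinuous in the payoffs. Such rules exist by Proposition 3, so the continuity claim in Proposition 8 of Schlag (2025) does not hold as stated. Theorem 4 is not affected.

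## 8 Connecting to Hypothesis Testing

Schlag (2025) observes that a non-guessing rule for two actions is an unbiased test of $\mu_a\le\mu_b$ with size $q_a$. In these terms, $\hat f$ is an exactly unbiased test for comparing two bounded means, with no assumption on the variances. At every distribution, its probability of error is at most that of the randomized extension of Tocher's test. At every alternative, its power in excess of the size is at least a fixed share of that of any unbiased test with the same size. This share tends to one as $k\sigma\to\infty$.

## 9 Conclusion

The best linear rule is usually inadmissible and can forgo almost all of the attainable gain. A single nonlinear rule keeps its guarantees and is within a constant factor of every non-guessing rule.

Our constants and the exponent $1/80$ are not optimized. The constant $L$ is large, so $\hat f$ differs from $f^*$ only in large samples. We do not claim that $\hat f$ is itself admissible. For three or more actions, we leave open whether a fixed share is attainable without a bound on the ratio of the sample sizes.

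## 10 Appendix

### 10.1 Proof of Theorem 6

The letters $c,C$ denote positive constants that depend only on $q$ and may change between lines. In Steps 1–5 we assume $k\ge3$ and take $L$ large. The constants in these steps do not depend on $L$. Note that $\varepsilon\le L^{-1/20}\le\frac12$ and $k\tau=\varepsilon^{-19}$. Exchanging the labels of the actions turns $\hat f$ into $1-\hat f$.

We use two classical facts. The first is the Berry–Esseen theorem (Feller, 1971, XVI.5). If independent centered variables are bounded in absolute value by $b$ and their sum has variance $v^2$, then the distribution function of the standardized sum is within $Cb/v$ of $\Phi$. The second is that a hypergeometric variable is distributed as a sum of independent Bernoulli variables (Vatutin & Mikhailov, 1982).

**Step 1: Approximating $f^*$.** Put $Y=T+z\sqrt V$. We show that on every data set
$$|f^*-1\{Y>0\}|\le C\,\frac{w+1/k}{|Y|},\qquad |f^*-g_w|\le C(kw)^{-1/3}, \tag{4}$$
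for $Y\ne0$ and $w>0$ respectively.

Let $v_r$ be the variance of $R_r$. Then
$$|s_r-rm_a/m+z\sqrt{v_r}|\le C.$$
This follows from Berry–Esseen when $v_r$ exceeds a suitable constant, and from Chebyshev's inequality otherwise.

Fix the data and apply the randomization trick. Define
$$\xi=\frac{r_a}{m_a}-\frac{r-r_a}{m_b}-T,\qquad \zeta=\frac{r-Er}{m}.$$
Both are centered, with $E\xi^2=W$ and $E\zeta^2\le W$. With $N=m_am_b/m\ge k/2$ we have $r_a-rm_a/m=N(T+\xi)$.

Let $U=V+W$ and $Y'=T+z\sqrt U$, so that $g_w=\Phi(Y'/w)$. With $p=r/m$,
$$\frac{v_r}{N^2}=\frac{p(1-p)}{m_a}+\frac{p(1-p)}{m_b}+O(k^{-2}),\qquad U=\frac{\bar x(1-\bar x)}{m_a}+\frac{\bar y(1-\bar y)}{m_b}+O(k^{-2}).$$
Both $|p-\bar x|$ and $|p-\bar y|$ are at most $|T|+|\zeta|$. Hence
$$|v_r/N^2-U|\le \frac Ck\Big(\sqrt U+|Y'|+|\zeta|+\frac1k\Big).$$
For nonnegative numbers, $|s^2-t^2|\le\alpha t+\beta$ implies $|s-t|\le\alpha+\sqrt\beta$. Combining these facts gives, for every $\eta\in(0,1]$,
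$$\Big|\frac{r_a-s_r}{N}-Y'-\xi\Big|\le\frac Ck+C\sqrt{\frac{|Y'|+|\zeta|}{k}}\le\eta(|Y'|+|\zeta|)+\frac C{\eta k}. \tag{5}$$

Take $\eta=\frac12$ and use $|Y'-Y|\le|z|w$. Then $r_a-s_r$ has the strict sign of $Y$ unless $|Y|\le C(|\xi|+|\zeta|+w+1/k)$. Markov's inequality gives the first bound in (4).

For the second bound we may assume $kw\ge8$. Take $\eta=(kw)^{-2/3}\le\frac14$. Except with probability at most $\eta$ we have $|\zeta|\le w/\sqrt\eta$, and then the right side of (5) is at most $\eta|Y'|+Cw\sqrt\eta$. By Berry–Esseen for $\xi$, up to an error $C\eta$ the value $f^*$ lies between the two numbers
$$\Phi\big(Y'/w\pm(\eta|Y'|/w+C\sqrt\eta)\big).$$
Both are within $C\sqrt\eta$ of $g_w$. This proves (4).

**Step 2: Properties of $h$.** Differentiation gives
$$\frac{\mathcal A\varphi(u_s)}{V+s^2}=\frac{\varphi(u_s)}{s^2}\Big(T+\frac{zV}{\sqrt{V+s^2}}\Big)=-\partial_sg_s .$$
Since $g_s\to q_a$ as $s\to\infty$, we obtain $\mathcal AH_t=g_t-q_a$.

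Let $v=D/(\varepsilon^4H_\tau)$, $\beta=\psi'(v)$ and $\alpha=v\psi'(v)-\psi(v)$. As $\psi''$ is supported on $[1,2]$, we have $0\le\alpha\le2\beta\le2$. Moreover,
$$h=(1-\varepsilon)(\beta D-\alpha\varepsilon^4H_\tau),\qquad \partial_Th=(1-\varepsilon)(\beta\,\partial_TD-\alpha\varepsilon^4\partial_TH_\tau).$$
If $w\le\tau$, then $\alpha=\beta=0$ and $\mathcal Ah=0$. For all $w>0$ it follows that
$$g_w+\mathcal Ah=\varepsilon g_w+(1-\varepsilon)\big[(1-\beta)g_w+(\beta-\alpha\varepsilon^4)g_\tau+\alpha\varepsilon^4q_a\big]. \tag{6}$$
The bracket is a convex combination of numbers in $[0,1]$.

Next let $J=\int_\tau^\infty e^{-u_s^2/4}(V+s^2)^{-1}ds$. We claim that
$$\frac c{\sqrt V+\tau+|T|}\le H_\tau\le J\le\frac C{\sqrt V+\tau+|T|}. \tag{7}$$
For the lower bound, integrate over $s\ge\sqrt V+\tau+|T|$, where $|u_s|\le1+2|z|$. For the upper bound, note that $J\le2/(\sqrt V+\tau)$. If $|T|>2|z|\sqrt V$, then also $|u_s|\ge|T|/(2s)-|z|$, and substituting $|T|/s$ as the variable of integration gives $J\le C/|T|$. This proves (7).

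We now bound the derivatives of $h$. It is $C^2$ in $T$ and locally Lipschitz in $(V,W)$, with
$$|\partial_T^2h|\le C\varepsilon^{-4}\tau^{-3},\qquad |\partial_Vh|\le C\tau^{-3},\qquad |\partial_Wh|\le\max\{w,\tau\}^{-3}. \tag{8}$$
For $t\ge\tau$ and $j=1,2$ we have $|\partial_T^jH_t|\le C\tau^{-j}J\le C\tau^{-j}H_\tau$. So $|\partial_Tv|\le C\varepsilon^{-4}/\tau$. The first bound follows from $H_\tau\le1/\tau$ and
$$\partial_T^2h=(1-\varepsilon)\big[\beta\,\partial_T^2D-\alpha\varepsilon^4\partial_T^2H_\tau+\varepsilon^4H_\tau\psi''(v)(\partial_Tv)^2\big].$$
The partial derivatives of $h$ with respect to $D$, $H_\tau$ and $\varepsilon$ are bounded by $1$, $2$ and $CH_\tau$. For fixed $t$ we have $|\partial_VH_t|\le Ct^{-3}$, and also $|\partial_tH_t|\le t^{-2}$. Finally, $|\partial_V\tau|\le1/\tau$ and $|\partial_V\varepsilon|\le\tau^{-2}$. The chain rule gives the other two bounds.

The last property we need is
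$$h>0\quad\Longrightarrow\quad w>\tau\ \text{ and }\ \min\{g_w,1-g_w\}\ge c\,\varepsilon^4. \tag{9}$$
If $h>0$, then $D>\varepsilon^4H_\tau$, so $w>\tau$. By symmetry it suffices to bound $1-g_w$, and we may assume $u_w>|z|+1$. Then $T+|z|\sqrt V>w>\tau$.

For $V>0$, solving $\mathcal AD=g_\tau-g_w$ for the bounded function $D$ of $T$ gives
$$D(T)=\frac1V\int_T^\infty(g_\tau-g_w)(t)\,e^{(T^2-t^2)/(2V)}dt\le\frac{C\,(1-g_w(T))}{\sqrt V+|T|}.$$
Here we used that $g_w$ increases in $T$, and that $(1-\Phi(x))/\varphi(x)\le C/(1+|x|)$ for $x\ge-|z|$. For $V=0$ the same bound follows from $TD=g_\tau-g_w$. Since $\tau\le C(\sqrt V+|T|)$, (7) yields $D\le C(1-g_w)H_\tau$. This proves (9).

**Step 3: Replacing $\mathcal M$ by $\mathcal A$.** We show that on every data set
$$|\mathcal Mh-\mathcal Ah|\le C\varepsilon^{13}. \tag{10}$$
Let $\Delta T,\Delta V,\Delta W$ be the changes caused by removing $x_i$ and $y_j$, and let $\langle\cdot\rangle$ denote the average over $(i,j)$. We have
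$$\Delta T=-\frac{x_i-\bar x}{m_a-1}+\frac{y_j-\bar y}{m_b-1}.$$
If $V_a$ and $W_a$ are the terms of $V$ and $W$ that belong to $a$, then
$$\Delta V_a=\frac{2V_a}{m_a-2}-\frac{m_a(x_i-\bar x)^2}{(m_a-1)^2(m_a-2)},\qquad \Delta W_a=\frac{(2m_a-1)W_a-x_i(1-x_i)}{(m_a-1)^2},$$
and likewise for $b$. It follows that $\langle x_i-y_j\rangle=T$ and $\langle(x_i-y_j)\Delta T\rangle=-V$, and that
$$\langle(\Delta T)^2\rangle+\langle|\Delta V|\rangle\le CV/k,\qquad \langle|\Delta W|\rangle\le CW/k.$$
Also $|\Delta T|\le C/k$ and $|\Delta V|,|\Delta W|\le C/k^2$. For large $L$, each of $S,\varepsilon,\tau$ and $\max\{w,\tau\}$ therefore changes by at most a factor of two between the original and the reduced statistics.

Write $h(X^{ij})=h+\Delta T\,\partial_Th+R_{ij}$. By (8),
$$\langle|R_{ij}|\rangle\le\frac{CV}{\varepsilon^4\tau^3k}+\frac{C}{k\tau}\le\frac{C}{\varepsilon^7kS}=C\varepsilon^{13}.$$
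Multiplying the expansion by $x_i-y_j\in[-1,1]$ and averaging proves (10).

**Step 4: $\hat f$ is a rule, and (i) holds.** If all $h(X^{ij})$ vanish, then $\hat f(X)=f^*(X)\in[0,1]$. Otherwise (9) applies to some $X^{ij}$. The triples $(T,\sqrt V,w)$ of $X$ and $X^{ij}$ differ by at most $C/k$, so $w\ge\tau/4$ on the segment between them. In these coordinates the gradient of $g_w$ is at most $C/w$. Hence $g_w$ changes by at most $C\varepsilon^{19}$, and $\min\{g_w,1-g_w\}\ge c\varepsilon^4$ also holds at $X$.

By (6), $g_w+\mathcal Ah$ lies in $[c\varepsilon^5,1-c\varepsilon^5]$. By (4) and (10), $\hat f$ is within $C\varepsilon^6$ of it. So $\hat f(X)\in[0,1]$ when $L$ is large.

As $h\ge0$, Proposition 3 and Theorem 4 show that $\hat f$ is non-guessing and satisfies (i).

**Step 5: Approximating $\hat f$.** We show that for $Y\ne0$,
$$|\hat f-1\{Y>0\}|\le C_0\,\varepsilon\,(1+S/|Y|). \tag{11}$$
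If $w\le\tau$, then $\mathcal Ah=0$, and (11) follows from (4) and (10).

If $w>\tau$, then (4), (6) and (10) give $\hat f=(1-\beta)g_w+\beta g_\tau+O(\varepsilon)$. When $\beta<1$ we have $D\le2\varepsilon^4H_\tau$. The Cauchy–Schwarz inequality then gives $|\partial_TD|\le C\sqrt{DJ}/\tau\le C\varepsilon^2H_\tau/\tau$. By (7),
$$|g_\tau-g_w|=|TD-V\partial_TD|\le C\varepsilon^4+C\varepsilon^2\sqrt V/\tau\le C\varepsilon .$$
So $\hat f=g_\tau+O(\varepsilon)$ for every value of $\beta$. As $|u_\tau-Y/\tau|\le|z|$, we have $|g_\tau-1\{Y>0\}|\le C\tau/|Y|$. This proves (11).

We now fix $L$ so that Steps 1–5 hold and $2C_0L^{-1/20}\le\underline q/4$. Parts (ii) and (iii) are trivial when $\delta=0$, so assume $\delta\neq0$. Put $\lambda=k\sigma$.

**Step 6: Large $\lambda$.** Let $\lambda\ge\Lambda$ for a large constant $\Lambda$. This forces $k\ge2\lambda^2\ge3$. By symmetry let $d=\delta/\sigma>0$. We first show that for every non-guessing rule $f$,
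$$E_G\hat f\ge\Phi(z+d)-C\lambda^{-1/40},\qquad E_Gf\le\Phi(z+d)+C\lambda^{-1/2}. \tag{12}$$

The usual formula for the variance of a sample variance gives $\operatorname{Var}V\le\sigma^2/k^2$, and $EV=\sigma^2$. Thus $|\sqrt V-\sigma|\le\sigma\lambda^{-1/2}$ except with probability at most $1/\lambda$. On this event $S\le3\sigma$ and $\varepsilon\le C\lambda^{-1/20}$. If also $T/\sigma+z\ge2\lambda^{-1/40}$, then $Y\ge\sigma\lambda^{-1/40}$, and (11) gives $\hat f\ge1-C\lambda^{-1/40}$. Berry–Esseen for $T$ yields the first inequality.

For the second, let $Z_1,\dots,Z_m$ be the variables $(x_i-\mu_a)/(m_a\sigma)$ and $(\mu_b-y_j)/(m_b\sigma)$. They are independent, centered and bounded by $1/\lambda$, and their sum $Z$ has variance one. Reweighting each observation by $1+\theta Z_i$ gives a signed environment $G^\theta$ with difference of means $\sigma(d+\theta)$. Put
$$P_f(\theta)=E_{G^\theta}f=E_G\Big[f\prod_i(1+\theta Z_i)\Big].$$
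By Proposition 2, $P_f(-d)=q_a$.

We may assume $d\le\lambda^{1/6}$, since the inequality is trivial otherwise. Let $\ell=\prod_i(1-dZ_i)$ and $\kappa=e^{-dz-d^2/2}$. Then
$$E_Gf\le\kappa q_a+E_G(1-\kappa\ell)_+ .$$
Expanding the logarithm and using $\operatorname{Var}\sum_iZ_i^2\le\lambda^{-2}$ gives
$$E_G|\log\ell+dZ+d^2/2|\le C(d^2+d^3)/\lambda\le C\lambda^{-1/2}.$$
The function $t\mapsto(1-\kappa e^t)_+$ is monotone and 1-Lipschitz, with values in $[0,1]$. At a cost of $C\lambda^{-1/2}$ we may therefore replace $\log\ell$ by $-dZ-d^2/2$, and then $Z$ by a standard normal variable. The resulting expectation is $\Phi(z+d)-\kappa q_a$. This proves (12).

Next we turn these absolute errors into relative ones. Let $\eta=\lambda^{-1/80}$ and $F_f(\theta)=P_f(\theta)-\Phi(z+d+\theta)$. We claim that
$$F_{\hat f}(0)\ge-C\eta\min\{d,1\},\qquad F_f(0)\le C\eta\min\{d,1\}. \tag{13}$$
For $d\ge\eta$ this follows from (12).

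Let $d<\eta$. Then $G^\eta$ is an environment whose variances are those of $G$ times factors in $[1-1/\lambda,1+1/\lambda]$. Applying (12) to it gives $F_{\hat f}(\eta)\ge-C\eta^2$ and $F_f(\eta)\le C\eta^2$. For complex $\theta$, Cauchy–Schwarz gives $|P_f(\theta)|\le e^{|\theta|^2/2}$. By Cauchy's estimate, $|F_f''|\le C$ on $[-1,1]$. Since $F_f(-d)=0$, linear interpolation yields
$$\Big|F_f(0)-\frac d{d+\eta}F_f(\eta)\Big|\le Cd\eta .$$
The same holds for $\hat f$, and (13) follows.

Now $\Phi(z+d)-q_a$ lies between two positive constant multiples of $\min\{d,1\}$. By (13), both $\Gamma_{\hat f}$ and $\Gamma^*$ equal
$$\delta\,\big(\Phi(z+d)-q_a\big)\big(1+O(\lambda^{-1/80})\big).$$
With $\Lambda$ large, this gives (ii) and (iii) for $\lambda\ge\Lambda$. For $\lambda<\Lambda$, part (iii) holds after enlarging $C$.

**Step 7: Bounded $\lambda$.** Let $\lambda<\Lambda$. It remains to show that for every non-guessing rule $f$,
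$$|E_Gf-q_a|\le\min\{1,3k|\delta|\},\qquad |E_G\hat f-q_a|\ge c\min\{1,k|\delta|\}. \tag{14}$$
Label the actions so that $m_a=k$. Moving mass $\delta$ from payoff 1 to payoff 0 in $G_a$ gives a signed environment with equal means. By Proposition 2, $|E_Gf-q_a|\le(1+2|\delta|)^k-1$. This is at most $3k|\delta|$ when $k|\delta|\le\frac13$, which proves the first bound.

For the second bound we choose large constants $M,M'\ge2$, in this order, and distinguish three cases.

*Case 1: $k|\delta|>M$.* We have $E\,k^2(T-\delta)^2=E\,k^2V\le\Lambda^2$. For large $M$, with probability at least $1-\underline q/4$ the variable $Y$ has the sign of $\delta$ and $|Y|\ge S$. By (11) and the choice of $L$, the better action is chosen with overall probability at least $1-\underline q/2$. So $|E_G\hat f-q_a|\ge\underline q/2$.

*Case 2: $k|\delta|\le M$ and $k\mu_a(1-\mu_a)\le M'$.* This includes $k\le2$. Consider the following linear rule. After the randomization trick, find the first $i\le k$ with $x_i\ne y_i$ and shift probability $\underline q$ towards the action with the success. If there is no such $i$, choose $q$. The gain of this rule is
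$$\underline q\,\delta^2\sum_{i=0}^{k-1}(1-\pi)^i\ge\frac{\underline q\,k\delta^2}{1+k\pi},$$
where $\pi=\mu_a(1-\mu_b)+\mu_b(1-\mu_a)\le2\mu_a(1-\mu_a)+|\delta|$. As $k\pi\le2M'+M$, part (i) gives (14).

*Case 3: $k|\delta|\le M$ and $k\mu_a(1-\mu_a)>M'$.* Evaluate all statistics at $X^{11}$. With probability at least $\frac34$, the quantity $k(|T|+\sqrt V)$ is bounded by a constant that does not depend on $M'$. On that event (7) gives $H_\tau\ge c_1k$, with $c_1$ independent of $M'$.

Furthermore, $k^2W\ge\sum_{i>1}x_i(1-x_i)$. This sum has mean
$$(k-1)\big(\mu_a(1-\mu_a)-\sigma_a^2\big)\ge(M'-\Lambda^2)/2,$$
and its variance is at most its mean. For large $M'$ we thus have $H_w\le1/w\le c_1k/2$ with probability at least $\frac34$.

On both events $D\ge H_\tau/2$, so $h\ge(1-\varepsilon)(D-2\varepsilon^4H_\tau)\ge c_1k/8$. Hence $E_Gh(X^{11})\ge c_1k/16$, and Proposition 3 gives (14). ■

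### 10.2 Proof of Theorem 8

Constants may now depend on $q$ and $R$.

**The rule.** Set aside $N=\lfloor k/2\rfloor$ observations of each action. For each pair $\{a,b\}$, let $\hat f^{ab}$ be the rule of Theorem 6 for the pseudo prior $(\frac12,\frac12)$, applied to the other observations of $a$ and $b$. Writing $\mathbf 1_a$ for a unit vector, let
$$p=q+\frac{\underline q}{n-1}\sum_{\{a,b\}}\Big(\hat f^{ab}-\frac12\Big)(\mathbf 1_a-\mathbf 1_b).$$
This is a mixed action with $p\ge q/2$. Its gain is $\underline q/(n-1)$ times the sum of the pairwise gains. By Theorem 6(ii) it is at least $cB(G)$.

Now update $p$ in $N$ steps by the rule of Cross (1973). Each step uses one fresh payoff $x_a$ of every action and replaces $p_a$ by $p_a(1+\eta(x_a-p\cdot x))$, where $\eta=1/(2\sqrt k)$. Let $\tilde f$ be the final mixed action. Each step raises the conditional expected payoff by $\eta\sum_ap_a(\mu_a-p\cdot\mu)^2\ge0$. Hence $\Gamma_{\tilde f}\ge cB$.

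For the last claim of the theorem we use the standard logarithmic potential, as in Freeman et al. (2020). If $a^*$ is a best action, then each step raises $E\log p_{a^*}$ by at least $\eta(\mu_{a^*}-Ep\cdot\mu)-\eta^2$. The total increase is at most $\log(2/\underline q)$, and $Ep\cdot\mu$ is nondecreasing. So for $k\ge2$,
$$\mu_{a^*}-E_G\tilde f\cdot\mu\le\eta+\frac{\log(2/\underline q)}{\eta N}\le\frac C{\sqrt k}.$$
For $k=1$ the claim is trivial.

**The upper bound.** Let $f$ be non-guessing. We may assume $B=B(G)>0$. Choose an action $o$ with the smallest $e_o$, and put $\delta_a=\mu_a-\mu_o$. Then $\delta_a^2\le B(|\delta_a|+2e_a)$. With $l_a=B+\sqrt{2Be_a}$ we obtain
$$|\delta_a|\le l_a,\qquad l_a\min\{1,l_a/e_a\}\le6B. \tag{15}$$

For $|t|\le l_a$ we define a signed distribution $G_a^t$ with mean $\mu_o+t$. If $\sigma_a^2\ge1/k$, reweight $G_a$ by $1+(t-\delta_a)(x-\mu_a)/\sigma_a^2$. Otherwise move mass $t-\delta_a$ from payoff 0 to payoff 1. We claim that
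$$\big\|(G_a^t)^{\otimes m_a}-G_a^{\otimes m_a}\big\|_1\le C\,l_a/e_a\qquad\text{if }l_a\le e_a. \tag{16}$$
In the first case, Cauchy–Schwarz bounds the norm by $((1+4l_a^2/\sigma_a^2)^{m_a}-1)^{1/2}$, and $e_a\le2\sigma_a/\sqrt k$. In the second case the norm is at most $(1+4l_a)^{m_a}-1$, and $e_a\le2/k$. Since $m_a\le Rk$, (16) follows.

Call $a$ *noisy* if $\sigma_a^2\ge\max\{1/k,2l_a\}$. For a noisy action, every $G_a^t$ is a probability distribution. Let $\mathcal T$ be the set of vectors $t$ with $|t_a|\le l_a$ for noisy actions and $t_a=\delta_a$ for the others. Let $p(t)=Ef-q$ in the environment $(G_a^{t_a})_{a\in A}$. Non-guessing gives
$$\sum_at_a\,p_a(t)\ge0\qquad\text{for all }t\in\mathcal T. \tag{17}$$
We show that $l_a|p_a(t)|\le CB$ for all $a$ and all $t\in\mathcal T$. At $t=(\delta_a)_{a\in A}$ this gives $\Gamma_f(G)\le CB$, as required.

Let $a$ not be noisy. If $\sigma_a^2<1/k$, then $e_a\le2/k$. Otherwise $e_a\le2\sigma_a^2<4l_a$, and (15) gives $l_a\le24B$. In both cases $l_a\le C(B+\sqrt{B/k})$. This proves the claim for $a$ if $Bk\ge\frac16$.

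If $Bk<\frac16$, then $l_b/e_b\le\sqrt{6Bk}\le1$ for every action $b$. The signed environment $(G_b^0)_{b\in A}$ has equal means, so $Ef=q$ there by Proposition 2. Changing one action at a time and using (16) gives $|p_a(t)|\le C\sqrt{Bk}$. The claim for $a$ follows again.

Finally, order the noisy actions by increasing $l_a$ and proceed by induction. By (15) and (16), changing $t_b$ for a noisy action $b$ changes $p$ by at most $C\min\{1,l_b/e_b\}\le CB/l_b$. Given $t\in\mathcal T$ and a noisy action $a$, define $t^\pm$ by setting $t_a=\pm l_a$ and setting $t_b=0$ for all later noisy actions. Then
$$|p_a(t^\pm)-p_a(t)|\le CB/l_a .$$
In (17) at $t^\pm$, the terms of later noisy actions vanish. The terms of earlier noisy actions and of actions that are not noisy are at most $CB$. Hence $\pm l_ap_a(t^\pm)\ge-CB$. Together these bounds give $l_a|p_a(t)|\le CB$. ■

### 10.3 Proof of Theorem 9

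**Three or more actions.** If a dominant rule existed, the linear extension of its restriction to binary data would be dominant among the linear non-guessing rules. So suppose that a symmetric linear rule $f$ has the latter property.

Consider the linear rule that takes one payoff $x_a$ of each action and chooses $a$ with probability $q_a(1+x_a-q\cdot x)$. Its gain is $Q(\mu)=\sum_aq_a(\mu_a-q\cdot\mu)^2$. Thus $\Gamma_f\ge Q$.

Let $g$ be any linear rule with $Eg=q$ whenever all means are equal. As $Eg$ is a polynomial in $\mu$, we have $|\Gamma_g|\le C_gQ$ for some constant $C_g$. So $(1-t)f+tg$ is non-guessing for small $t>0$. It follows that $\Gamma_g\le\Gamma_f$.

Now look at binary data with exactly one failure. Let $\pi_{ab}$ be $m_a/m$ times the probability that $f$ chooses $b$ when this failure belongs to $a$. The row sums of $\pi$ are $m_a/m$. Its column sums are $q_b$, by Proposition 2 and the linear independence of the polynomials $p^r(1-p)^{m-r}$.

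Suppose that $\pi_{ab},\pi_{a'b'}>0$ with $a\ne a'$ and $b\ne b'$. Move a small equal mass from these entries to $(a,b')$ and $(a',b)$. This preserves row and column sums, so it defines a rule $g$ as above. For $\mu\in(0,1)^n$, the difference $\Gamma_g-\Gamma_f$ is a positive multiple of
$$-\Big(\frac{1-\mu_a}{\mu_a}-\frac{1-\mu_{a'}}{\mu_{a'}}\Big)(\mu_b-\mu_{b'})=\frac{(\mu_a-\mu_{a'})(\mu_b-\mu_{b'})}{\mu_a\mu_{a'}} .$$
This is nonpositive for all $\mu$ only if $(a',b')=(b,a)$.

All row and column sums are positive, so some two positive entries share neither a row nor a column. They must be $(a,b)$ and $(b,a)$ for some $a\ne b$. A positive entry in a third row shares neither a row nor a column with one of these two, yet it is not the transpose of that entry. This is a contradiction.

**Two actions and $m\ge3$.** Label the actions so that $q_a\le\frac12$. Exchanging the two samples and replacing every payoff $x$ by $1-x$ preserves $\delta$. So we may also assume $m_b\ge2$.

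Call a data set, complete or reduced, *special* if all payoffs of $a$ are 0 and all payoffs of $b$ lie in $\{\frac12,1\}$. Let $h$ be symmetric with $0\le h\le2q_a$, and let it vanish on data that are not special. We claim that $q_a+\mathcal Mh$ is a rule as soon as it is nonnegative on special data.

On special data it is at most $q_a$. If some $y_j\notin\{\frac12,1\}$, or if $m_a\ge2$ and some $x_i\neq0$, then at most half of the terms of $\mathcal Mh$ are nonzero, so $|\mathcal Mh|\le q_a$. In the remaining case $m_a=1$ and all $y_j\in\{\frac12,1\}$, so $\mathcal Mh$ is nondecreasing in $x_1$ and at most $q_a$. This proves the claim. By Proposition 3, such a rule is non-guessing.

Consider the environments in which $a$ always pays 0, while $b$ pays $\frac12$ with probability $p$ and 1 otherwise. We use two choices of $h$.

On special data, let $h_1$ be the symmetrization of $q_a\sum_{t=0}^{m_b-1}\prod_{j\le t}(1-y_j)$. In these environments
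$$E(q_a+\mathcal Mh_1)=q_a(1-\mu_b)^{m_b}=q_a(p/2)^{m_b}.$$
A symmetric function on special data is determined by these expectations. So $q_a+\mathcal Mh_1=q_a\prod_j(1-y_j)\ge0$ there.

Let $h_2=2q_a$ on the special reduced data set with all $y_j=\frac12$, and $h_2=0$ elsewhere. On special data, $q_a+\mathcal Mh_2$ equals 0 when all $y_j=\frac12$, and is at least $q_a-2q_a/m_b\ge0$ otherwise.

Suppose that $f$ is dominant, and let $P(p)=Ef$. This is a polynomial of degree at most $m_b$. Since $b$ is the better action, comparison with the first rule gives $0\le P(p)\le q_a(p/2)^{m_b}$ on $[0,1]$. So $P$ is a multiple of $p^{m_b}$. Comparison with the second rule gives $P(1)=0$, and hence $P\equiv0$. But $p=2$ is a signed environment in which both means are zero, so $P(2)=q_a$ by Proposition 2. This is a contradiction.

**Two actions and $m=2$.** Let $f$ be non-guessing. The factorization $P=\ell Q$ in the proof of Theorem 5 used only Proposition 2, so it applies to $f$. Here $P$ is bilinear, so $Q$ is constant. Thus $f-f^*$ is a multiple of $x_1-y_1$, and $f$ is linear. By Theorem 4, $f^*$ is dominant. ■

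### 10.4 Proof of Proposition 10

Let $f$ be symmetric and non-guessing. Write $F(y_1,\dots,y_j)$ for $\frac12-f$ on the data set in which $b$ has the listed payoffs and all other payoffs are zero. Then $F\le\frac12$.

Let $a$ always pay 0, and let $G_b$ put weights $1-t$, $2t$ and $-t$ on the payoffs $0$, $\frac12$ and $1$. Both means are zero. By Proposition 2, the coefficients of $1$, $t$ and $t^2$ in $\frac12-Ef$ vanish. This gives
$$F(\emptyset)=0,\qquad F(1)=2F(\tfrac12),\qquad F(\tfrac12,1)=F(\tfrac12,\tfrac12)+\tfrac14F(1,1).$$
So there is $y\in\{\frac12,1\}$ with $F(y)\le y/2$ and $F(y,y)\le\frac25$.

Let $h=k/2$ on the reduced data set consisting of zeros. Let $h=k/(4y)$ when one payoff of $b$ equals $y$ and all other payoffs are zero, and let $h=0$ elsewhere. Then $g=\frac12+\mathcal Mh$ is a rule. Indeed, if some $x_i\ne0$, then at most $k$ of the $k^2$ terms are nonzero, and $h\le k/2$. If all $x_i=0$, then $-\mathcal Mh\in[0,\frac12]$ when $b$ has one or two nonzero payoffs, and $\mathcal Mh=0$ otherwise. By Proposition 3, $g$ is non-guessing.

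Now let $a$ always pay 0, and let $b$ pay $y$ with probability $1/(10k)$ and 0 otherwise. Let $\pi_j$ be the probability of observing $y$ exactly $j$ times. Then $\pi_1\le40\pi_2$ and $\sum_{j\ge3}\pi_j\le\pi_2/29$. Therefore
$$\frac{\Gamma_g}{|\delta|}=\frac{y\pi_1+\pi_2}2\le20.5\,\pi_2,\qquad \frac{\Gamma_g-\Gamma_f}{|\delta|}\ge\Big(\frac1{10}-\frac1{58}\Big)\pi_2 .$$
Hence $\Gamma_f<0.997\,\Gamma_g$. ■

## References

[1] Barbour, A.D. (1990), Stein's Method for Diffusion Approximations, *Probability Theory and Related Fields* 84, 297–322.

[2] Cross, J.G. (1973), A Stochastic Learning Model of Economic Behavior, *Quarterly J. Economics* 87, 239–266.

[3] Feller, W. (1971), *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed., Wiley.

[4] Freeman, R., D. Pennock, C. Podimata and J. Wortman Vaughan (2020), No-Regret and Incentive-Compatible Online Learning, *Proceedings of ICML*.

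[5] Hirano, K. and J.R. Porter (2009), Asymptotics for Statistical Treatment Rules, *Econometrica* 77, 1683–1701.

[6] Hoeffding, W. (1977), Some Incomplete and Boundedly Complete Families of Distributions, *Annals of Statistics* 5, 278–291.

[7] Martinez-Taboada, D. and A. Ramdas (2026), Gaussian-Efficient Testing by Betting on the Mean of Bounded Data, arXiv:2608.21694.

[8] McCormack, A. (2025), On the Existence of Unbiased Hypothesis Tests: An Algebraic Approach, arXiv:2506.08259.

[9] Ming, J., A. Ramdas, Y. Shen, R. Wang and I. Waudby-Smith (2026), A Triply Efficient Finite-Sample Confidence Interval for Bounded Means, arXiv:2607.18661.

[10] Romano, J.P. and M. Wolf (2000), Finite Sample Nonparametric Inference and Large Sample Efficiency, *Annals of Statistics* 28, 756–778.

[11] Schlag, K.H. (1998), Why Imitate, and If So, How? A Boundedly Rational Approach to Multi-Armed Bandits, *J. Economic Theory* 78, 130–156.

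[12] Schlag, K.H. (1999), Which One Should I Imitate? *J. Mathematical Economics* 31, 493–522.

[13] Schlag, K.H. (2003), How to Minimize Maximum Regret under Repeated Decision-Making, manuscript, European University Institute.

[14] Schlag, K.H. (2025), Learning From The Data: A Theory Without Guessing, manuscript, February 5, 2025.

[15] Stein, C. (1986), *Approximate Computation of Expectations*, Institute of Mathematical Statistics.

[16] Tocher, K.D. (1950), Extension of the Neyman-Pearson Theory of Tests to Discontinuous Variates, *Biometrika* 37, 130–144.

[17] Vatutin, V.A. and V.G. Mikhailov (1982), Limit Theorems for the Number of Empty Cells in an Equiprobable Scheme for Group Allocation of Particles, *Theory of Probability and Its Applications* 27, 734–743.

[18] Zhu, Y. and J.C. Duchi (2026), Finite-Sample Nonparametric Mean Tests: Leave-One-Out Duality and Asymptotic Optimality, arXiv:2609.05360.
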